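\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}

\title{Ranking Guarantees for Implicit Attention via One Random Test Point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Implicit Attention for Pixels (IAP) ranks image patches using a random-feature approximation of softmax attention. Its main theorem says how many trigonometric or positive features are enough. Both halves of that theorem are false as printed. The first omits a scale factor from the error, and the second says ``scores'' where it needs ``errors of the scores''. We give counterexamples, and then a short proof of the corrected theorem with no more features than originally claimed. The main step is the uniform convergence of Fourier features, which we obtain from Hoeffding's inequality at a single random point, without a net, a gradient estimate or chaining. A separate argument extends both halves from independent to block-orthogonal projections.
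\end{abstract}

\section{Introduction}

An attention bottleneck lets a vision-based controller keep only the most important patches of an image. Scoring $L$ patches by exact softmax attention takes time quadratic in $L$. The IAP-rank algorithm of Choromanski et al.\ \cite{iap} makes this linear by using $m$ random projections. Their main result \cite[Theorem 4.4]{iap} bounds the required $m$ independently of $L$.

The difficult part is the trigonometric half, where the approximation must hold for all queries and keys in a ball. The proof in \cite{iap} takes this from Rahimi and Recht \cite{rr}. We prove it directly. Replace each cosine by its maximum over a small ball of inputs. A large error at one input then forces a large error for these maxima on a whole ball. A random point lands in that ball with a known probability, and at a random point Hoeffding's inequality applies.

This note makes three contributions. \textbf{Statement:} the printed theorem cannot be proved, since it is false (Sec.~\ref{sec:counter}). Theorem~\ref{thm:main} is the corrected form, for the full range of parameters. \textbf{Proof:} for independent projections, which is the case treated by the proofs in \cite{iap}, we use only Gaussian moments and the inequalities of Hoeffding, Markov and Jensen (Appendices~\ref{app:lemma} and~\ref{app:main}). \textbf{Strength:} the bound for positive features becomes linear, rather than quadratic, in the number of patches considered. Both halves also hold for the block-orthogonal projections with which the algorithm is defined (Appendix~\ref{app:ort}). Only this extension uses a further published inequality.

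\section{Related Work}

The standard proof of uniform convergence for Fourier features \cite[Claim 1]{rr} builds a net, bounds its size, and takes a union bound over it. It then bounds the random Lipschitz constant of the error and optimizes the radius of the net. Sutherland and Schneider \cite{ss} supply missing details and better constants. Sriperumbudur and Szab\'o \cite{sz} point out a gap in the original Lipschitz step. They obtain the optimal rate in $m$, which is not needed here, from McDiarmid's inequality, symmetrization and Dudley's entropy bound.

Closest to our argument is that of Schellekens and Jacques \cite{sj}. They treat general periodic features, with unspecified constants, by combining a covering with a bound on the \emph{average} local oscillation. Taking local maxima is the classical device of bracketing \cite[Chapter 19]{vdv}. Our random point uses the volume comparison that underlies covering estimates, in the manner of PAC-Bayesian proofs. Neither device is new. The simplification comes from using them together: the first removes the Lipschitz step and the optimization, and the second removes the net.

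The variance of positive features, and its reduction under orthogonality, are due to \cite{performers}. We reprove the parts that we need. For orthogonal pairs we express the covariance through the length of the sum of two projections, as in \cite{simplex}. For orthogonal trigonometric features we use the spherical Brascamp--Lieb inequality of \cite{cll}. Mahabadi, Silwal and Wagner \cite{msw} earlier used a Brascamp--Lieb inequality to bound exponential moments of dependent Fourier features. Our first counterexample is an instance of a known phenomenon: unbiased softmax features have worst-case variance exponential in the squared input norm \cite{otsuka}.

\section{Implicit Attention and Patch Ranking}

\subsection{Scores and Random Features - Preliminaries}

Write $d=d_{QK}$ for the dimension of the queries $q_i$ and keys $k_j$, where $1\le i,j\le L$. Without normalization, put $x_i=d^{-1/4}q_i$ and $y_j=d^{-1/4}k_j$. With normalization, put $x_i=d^{1/4}q_i/\|q_i\|$ and $y_j=d^{1/4}k_j/\|k_j\|$. The attention matrix is $A(i,j)=\exp(x_i^\top y_j)$. IAP replaces it by one of
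\begin{align}
\widehat A(i,j)&=e^{(\|x_i\|^2+\|y_j\|^2)/2}\,\frac1m\sum_{s=1}^m\cos\big(\omega_s^\top(x_i-y_j)\big)
&&\text{(trigonometric features)},\label{eq:trig}\\
\widehat A(i,j)&=e^{-(\|x_i\|^2+\|y_j\|^2)/2}\,\frac1m\sum_{s=1}^m\exp\big(\omega_s^\top(x_i+y_j)\big)
&&\text{(positive features)}.\label{eq:pos}
\end{align}
As in the default setting of \cite{iap}, the scores are the column averages
\[
r_j=\frac1L\sum_{i=1}^L A(i,j),\qquad \widehat r_j=\frac1L\sum_{i=1}^L\widehat A(i,j).
\]

The projections $\omega_1,\dots,\omega_m$ each have law $\mathcal N(0,\mathbf I_d)$, and are either independent or \emph{block-orthogonal}. In the second case they come in independent blocks of size at most $d$. Within a block, $\omega_s=\ell_sOe_s$, where $O$ is a Haar orthogonal matrix, the $e_s$ are standard basis vectors, and the lengths $\ell_s\sim\chi_d$ are independent of each other and of $O$.

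Throughout, $\omega\sim\mathcal N(0,\mathbf I_d)$, $m\ge1$, $\epsilon,R>0$, $0<p<1$ and $\alpha\in[0,\pi]$. Both estimators are unbiased, because
\[
\E\cos(\omega^\top z)=e^{-\|z\|^2/2},\qquad \E e^{\omega^\top z}=e^{\|z\|^2/2}.
\]

\subsection{Scores and Random Features - The Printed Claims}
\label{sec:printed}

Put
\[
\tau=e^{R^2/\sqrt d},\qquad b=4\sqrt d\,\sin^2(\alpha/2),\qquad V=e^{2b-2\sqrt d}\,(1-e^{-b}).
\]
In this notation, \cite[Theorem 4.4]{iap} makes two claims, each with probability at least $1-p$.

The first concerns trigonometric features and unnormalized queries and keys of norm at most $R$. It says that $\|\widehat r-r\|_\infty\le\epsilon$ if
\begin{equation}
\label{eq:printed1}
m\ge\frac{4(d+2)}{\epsilon^2}\Big(10+\log\frac{R^2\sqrt d}{p\epsilon^2}+\frac{R^2}{\sqrt d}\Big).
\end{equation}

The second concerns positive features, normalized queries and keys, and a set $\mathcal P$ of patches with
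\begin{equation}
\label{eq:columns}
A(i,j)\le\exp\big(\sqrt d\cos(\pi-\alpha)\big)\qquad\text{for all $i$ and all $j\in\mathcal P$}.
\end{equation}
It says that $\widehat r_j\le\epsilon$ for all $j\in\mathcal P$, over $I$ steps, if $m\ge|\mathcal P|^2IV/(p\epsilon^2)$.

\section{The Theory of IAP-rank}

We use the notion of accuracy from \cite{iap}, and one lemma.

\begin{definition}
A score vector $r'$ is an $\epsilon$-approximate ranking if $\|r'-r\|_\infty\le\epsilon$.
\end{definition}

For a function $g$ on $\mathbb R^d$, let $\Delta g=\frac1m\sum_s g(\omega_s)-\E g(\omega)$ be its sampling error. Let $c_z(\omega)=\cos(\omega^\top z)$.

\begin{lemma}
\label{lem:uniform}
For $D>0$, put $a=D\sqrt d/\epsilon$ and $F=\Prob\big[\max_{\|z\|\le D}|\Delta c_z|>\epsilon\big]$. Then
\begin{align}
F&\le 2(1+8a)^d\,e^{-m\epsilon^2/8},\label{eq:volume}\\
F&\le 160\,a^2\,e^{-m\epsilon^2/(4(d+2))}.\label{eq:rr}
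\end{align}
\end{lemma}

The content is in \eqref{eq:volume}. Inequality \eqref{eq:rr} puts it in the form of \cite{rr}, so that it can be compared with \eqref{eq:printed1}.

\begin{theorem}[Corrected main theorem of \cite{iap}]
\label{thm:main}
Let the projections be independent or block-orthogonal.
\begin{enumerate}
\item[(i)] Use trigonometric features without normalization. Suppose that \eqref{eq:printed1} holds, or merely that
\begin{equation}
\label{eq:ours}
m\ge\frac{4(d+2)}{\epsilon^2}\Big(7+\log\frac{R^2\sqrt d}{p\epsilon^2}\Big).
\end{equation}
With probability at least $1-p$, the ranking $\widehat r$ is $\tau\epsilon$-approximate, simultaneously for all $L$ and all queries and keys of norm at most $R$.
\item[(ii)] Use positive features with normalization. Suppose that at each of $I$ steps the queries and keys satisfy \eqref{eq:columns} and are fixed, or independent of the projections used at that step. If
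\[
m\ge\frac{|\mathcal P|\,I\,V}{p\epsilon^2},
\]
then with probability at least $1-p$ we have $|\widehat r_j-r_j|\le\epsilon$ for all $j\in\mathcal P$ at all $I$ steps.
\end{enumerate}
\end{theorem}

Since $\tau$ is the largest possible exact score, (i) gives accuracy $\epsilon$ once the exact scores are scaled into $[0,1]$. For accuracy $\epsilon$ on the unscaled scores, use $\epsilon/\tau$ in \eqref{eq:ours}. Part (ii) shows that unimportant patches receive scores at most $e^{-\sqrt d\cos\alpha}+\epsilon$. Appendix~\ref{app:literal} gives ranges in which the printed claims hold unchanged.

\section{Counterexamples}
\label{sec:counter}

We now show that each correction to the printed claims is necessary.

\subsection{Trigonometric Features}

The proof in \cite{iap} multiplies the failure probability by $\tau$, whereas $\tau$ multiplies the error. To see that this matters, take $d=1$, where the two kinds of projections coincide. Fix $\epsilon,p<1/2$ and let
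\[
L=2,\qquad q_1=q_2=R,\qquad k_1=0,\qquad k_2=-R.
\]
Let $R\to\infty$, and let $m=\Theta(R^2)$ be the least integer satisfying \eqref{eq:printed1}. Then
\[
r=(1,1/\tau),\qquad \widehat r_1\le\sqrt\tau,\qquad \widehat r_2=\frac\tau m\sum_{s=1}^m\cos(2R\omega_s).
\]
The cosines are independent and bounded, with variance $\frac12(1-e^{-4R^2})^2\to\frac12$. By Lindeberg's central limit theorem, $\sqrt{2m}\,(\widehat r_2-r_2)/\tau$ converges in law to $\mathcal N(0,1)$. Hence, for every fixed $\gamma<1$,
\[
\Prob\big[\|\widehat r-r\|_\infty>\tau^\gamma\epsilon\big]\to1.
\]
The case $\gamma=0$ refutes the printed claim, and no power of $\tau$ below the first repairs it.

The selected patch can be wrong as well. With probability tending to $1/2$ we have $\widehat r_2>\sqrt\tau\ge\widehat r_1$. For large $R$, no $\epsilon$-approximate ranking puts patch $2$ first.

\subsection{Positive Features}

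Take $\alpha=0$, with all queries equal and all keys opposite to them. Then $V=0$, so every $m$ is allowed, and $\widehat r_j=r_j=e^{-\sqrt d}$ surely. The claim $\widehat r_j\le\epsilon$ fails for $\epsilon<e^{-\sqrt d}$. The proof in \cite{iap} in fact estimates $|\widehat r_j-r_j|$, as we do, although it arrives at $L^2$ in place of the stated $|\mathcal P|^2$.

That proof also treats the inputs as fixed when it applies Chebyshev's inequality. This assumption cannot be dropped. Take $\alpha=\pi$, $L=I=|\mathcal P|=1$ and $q_1=k_1=\omega_1$, and let $d\to\infty$. The least allowed $m$ is $e^{O(\sqrt d)}$ and $r_1=e^{\sqrt d}$, while $\widehat r_1\ge m^{-1}\exp(2d^{1/4}\|\omega_1\|-\sqrt d)$. Since $\|\omega_1\|/\sqrt d\to1$ in probability, the error tends to infinity in probability.

\section{Conclusion}

Once it is stated correctly, the ranking guarantee for IAP has an elementary proof. The trigonometric half is Hoeffding's inequality at a random point, and the positive half is a second-moment bound on the scores. The joint law of the projections enters each half only once, which makes the extension to orthogonal blocks short.

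\appendix
\section{APPENDIX: Proofs}

We use Hoeffding's bounds \cite{hoeffding} in the following form. If $g$ takes values in $[-1,1]$, then $\E e^{\lambda(g-\E g)}\le e^{\lambda^2/2}$ for all real $\lambda$. For independent projections it follows that $\Prob[\Delta g>t]\le e^{-mt^2/2}$ for $t>0$.

The projections are independent in Appendices~\ref{app:lemma} and~\ref{app:main}.

\subsection{Proof of Lemma \ref{lem:uniform}}
\label{app:lemma}

\begin{proof}[Proof of \eqref{eq:volume}]
Put $h=\epsilon/(8\sqrt d)$ and $g_u(\omega)=\max_{\|v-u\|\le h}c_v(\omega)$. This function is continuous in $(u,\omega)$ and takes values in $[-1,1]$. So for each $u$, with room to spare,
\begin{equation}
\label{eq:point}
\Prob[\Delta g_u>3\epsilon/4]\le e^{-m\epsilon^2/8}.
\end{equation}
If $\|u-z\|\le h$, then $c_z(\omega)\le g_u(\omega)\le c_z(\omega)+2h\|\omega\|$. Use the left inequality in the sample mean and the right one in the expectation. Since $\E\|\omega\|\le\sqrt d$, this gives
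\[
\Delta g_u\ge\Delta c_z-\epsilon/4.
\]
Now draw $U$ uniformly from the ball of radius $D+h$ about $0$, independently of the projections. Whenever some $z$ with $\|z\|\le D$ has $\Delta c_z>\epsilon$, the point $U$ falls within $h$ of that $z$ with conditional probability $(h/(D+h))^d=(1+8a)^{-d}$. Therefore
\[
(1+8a)^{-d}\;\Prob\Big[\max_{\|z\|\le D}\Delta c_z>\epsilon\Big]\le\Prob[\Delta g_U>3\epsilon/4]\le e^{-m\epsilon^2/8}.
\]
The same argument applies to $-\cos$. Adding the two bounds proves \eqref{eq:volume}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:rr}]
First, $F^{1/6}\le\min(1,2a)$. This needs proof only when $a<1/2$. In that case $0\le1-c_z(\omega)\le D\|\omega\|$ and $D\,\E\|\omega\|<\epsilon$, so $|\Delta c_z|>\epsilon$ forces $\frac Dm\sum_s\|\omega_s\|>\epsilon$. The inequalities of Markov and Jensen give
\[
F\le(D/\epsilon)^6\,\E\|\omega\|^6=(D/\epsilon)^6\,d(d+2)(d+4)\le(2a)^6.
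\]
Next, $F^{1/3}\le F^{1/(d+2)}\le2^{1/3}(1+8a)\,e^{-m\epsilon^2/(8(d+2))}$ by \eqref{eq:volume}. Multiply the bounds on $F^{1/6}$ and $F^{1/3}$, use $\min(1,2a)(1+8a)\le10a$, and square. The resulting constant is $100\cdot2^{2/3}<160$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
(i) Let $D=2Rd^{-1/4}$, so that $\|x_i-y_j\|\le D$. By \eqref{eq:trig},
\[
|\widehat A(i,j)-A(i,j)|=e^{(\|x_i\|^2+\|y_j\|^2)/2}\,|\Delta c_{x_i-y_j}|\le\tau\max_{\|z\|\le D}|\Delta c_z|.
\]
The column averages obey the same bound. By \eqref{eq:rr} and \eqref{eq:ours}, the maximum exceeds $\epsilon$ with probability at most
\[
\frac{640R^2\sqrt d}{\epsilon^2}\,e^{-m\epsilon^2/(4(d+2))}\le640\,e^{-7}p<p.
\]

(ii) Fix a step and condition on its queries and keys. For every $w\in\mathbb R^d$,
\begin{equation}
\label{eq:var}
\Var\Big(\frac1m\sum_{s=1}^m e^{\omega_s^\top w}\Big)\le\frac1m\Var\big(e^{\omega^\top w}\big)=\frac1m\,e^{2\|w\|^2}\big(1-e^{-\|w\|^2}\big).
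\end{equation}
The right side increases with $\|w\|$. For $j\in\mathcal P$, condition \eqref{eq:columns} gives $\|x_i+y_j\|^2\le2\sqrt d\,(1-\cos\alpha)=b$. Hence $\Var\widehat A(i,j)\le V/m$ by \eqref{eq:pos}, and Jensen's inequality yields
\[
\E(\widehat r_j-r_j)^2\le\frac1L\sum_{i=1}^L\Var\widehat A(i,j)\le\frac Vm.
\]
The sum of the squared errors over $j\in\mathcal P$ and over all steps thus has mean at most $|\mathcal P|IV/m\le p\epsilon^2$. By Markov's inequality, it exceeds $\epsilon^2$ with probability at most $p$.
\end{proof}

\subsection{Extension to Block-Orthogonal Projections}
\label{app:ort}

Independence among the projections was used only in \eqref{eq:point} and \eqref{eq:var}. We verify both for orthogonal blocks. We may assume $d\ge2$. Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$.

\begin{proof}[Proof of \eqref{eq:point}]
By \cite[Theorem 1]{cll}, nonnegative measurable functions $f_1,\dots,f_d$ on $[-1,1]$ satisfy
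\[
\E\prod_{s=1}^d f_s(\theta_s)\le\prod_{s=1}^d\big(\E f_s(\theta_s)^2\big)^{1/2}.
\]
For either sign, $g_u(\omega)=\max_{|t|\le h\|\omega\|}\pm\cos(\omega^\top u+t)$. So we can write $g_u(\omega)-\E g_u=G(\|\omega\|,\omega^\top u)$. In a block of size $n$, the pairs $(\|\omega_s\|,\omega_s^\top u)$ have the joint law of $(\ell_s,\ell_s\|u\|\theta_s)$, with $\theta$ independent of the lengths.

Take $f_s(t)=\E\exp\big(\lambda G(\ell_s,\ell_s\|u\|t)\big)$ for $s\le n$, and $f_s=1$ for $s>n$. The displayed inequality, followed by those of Jensen and Hoeffding, gives
\[
\E\exp\Big(\lambda\sum_{s\le n}\big(g_u(\omega_s)-\E g_u\big)\Big)\le\big(\E e^{2\lambda(g_u-\E g_u)}\big)^{n/2}\le e^{n\lambda^2}.
\]
Multiply over the independent blocks and apply Markov's inequality with $\lambda=3\epsilon/8$. We obtain $\Prob[\Delta g_u>3\epsilon/4]\le e^{-9m\epsilon^2/64}\le e^{-m\epsilon^2/8}$.
\end{proof}

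\begin{proof}[Proof of \eqref{eq:var}]
It suffices to show that two terms from one block have nonpositive covariance. The function
\[
\Psi(t)=\E e^{\sqrt t\,\theta^\top w}=\E\cosh(\sqrt t\,\theta^\top w)
\]
is a power series in $t$ with nonnegative coefficients, so it is convex on $[0,\infty)$. The vector $\omega_1+\omega_2$ is rotation invariant and has squared length $\ell_1^2+\ell_2^2$. Hence
\[
\E e^{(\omega_1+\omega_2)^\top w}=\E\Psi(\ell_1^2+\ell_2^2)\le\E\Psi(2\ell_1^2)=\E e^{\sqrt2\,\omega^\top w}=\big(\E e^{\omega^\top w}\big)^2.\qedhere
\]
\end{proof}

\subsection{Ranges in Which the Printed Claims Hold}
\label{app:literal}

The first claim of Sec.~\ref{sec:printed} holds unchanged for independent projections when $\tau\le3/2$. In that case Hoeffding's inequality gives $e^{-9m\epsilon^2/32}$ in \eqref{eq:point}. Keep this exponent and run the proof at accuracy $2\epsilon/3$. The error is then at most $2\tau\epsilon/3\le\epsilon$, except with probability at most $1440R^2\sqrt d\,\epsilon^{-2}e^{-m\epsilon^2/(4(d+2))}$. Under \eqref{eq:printed1} this is less than $p$.

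The second claim holds unchanged, for inputs as in Theorem~\ref{thm:main}(ii), when $e^{-\sqrt d\cos\alpha}\le(1-|\mathcal P|^{-1/2})\,\epsilon$. To see this, apply (ii) at accuracy $\epsilon/\sqrt{|\mathcal P|}$.

\end{document}
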